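\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OP}{\texttt{OPTiWinD}}
\newcommand{\e}{\varepsilon}

\title{Orienteering with time windows and delay for several vehicles:\\ a logarithmic reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Orienteering Problem with Time Window and Delay (\OP), weighted requests are revealed online, at least $T$ time units apart, and each can be served for $W$ time units. Demange, Ellison and Jouve studied one vehicle with $W$ equal to the diameter of the territory. We study deterministic algorithms for $k$ vehicles and other window lengths.

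We first take the worst case over geodesic territories of radius at most $1$, with $W=1+s\ge1$ and $T\le1$. A positive competitive ratio, for each fixed number of requests, is possible exactly when $k\ge\kappa=1+\lceil\log_2(W/h)\rceil$, where $h=s+\max\{s,T/2\}$. Without delay, this condition reads $W\ge 2^k/(2^k-1)$. For $T>0$ we find, up to an additive constant, the number of vehicles needed to serve any prescribed fraction of the total weight. For $k>\kappa$ we show that the optimal competitive ratio is $\Theta(\min\{1,(k-\kappa)\max\{T,s^2/k\}\})$.

We then treat every tree individually, for all $W$ and $T$, with freely chosen starting positions. The smallest fleet with a positive ratio equals, up to an absolute constant factor, the optimum of a static depot location problem.
\end{abstract}

\section{Introduction and related work}

\subsection{Defining the problem}

Demange, Ellison and Jouve~\cite{DEJ} introduced \OP{} as a model of the first response to wildfires. A fire is a request with a location, a weight and a time window in which it can still be contained. Fires are assessed one after another, so successive requests are separated by a minimum delay $T$. A single team tries to serve as much weight as possible without knowing the future, and all windows are as long as the diameter of the territory. The authors mention two extensions: several or splittable teams, and other window lengths.

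These extensions meet in a question that has to be answered before the fire season starts. Given the territory and the response time $W$, how many teams are needed?

A first answer is to station enough teams for every point to be within distance $W$ of one of them. However, a team that leaves for a fire stops covering its area, and a much more serious fire may start there. One replacement is not always enough, since it may be called out before the first team is back. We show that the number of teams which must be held in reserve can be logarithmic in $1/T$. We compute its worst-case value exactly, and we determine what the remaining teams can achieve.

\subsection{Related work}

Without delay, the problem is known as the Dynamic Traveling Repair Problem~\cite{ILR} or the Whack-a-Mole Problem~\cite{GKMV}. Irani, Lu and Regan~\cite{ILR} bound the competitive ratio of one server in terms of the diameter. Guti\'errez et al.~\cite{GKMV} study the line and the uniform metric. Azar and Vardi~\cite{AV} consider one vehicle with service times. They show that no constant ratio is possible when windows can be shorter than half the diameter, and that one is possible when all windows exceed $2+\e$ diameters. In between, the answer depends on the space. The thresholds of Section~\ref{sec:min} lie in this intermediate range.

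The delay is due to~\cite{DEJ}, where the optimal ratio for $n$ requests on the segment $[-1,1]$ is shown to be $1/n$ exactly when $T<1/(2^{n-1}-2)$. The adversary in that proof releases requests at geometrically shrinking intervals, in order to make them incompatible. We borrow this timing for another purpose, which is to draw vehicles away from their base one at a time. We also use Woeginger's doubling rule for interval scheduling~\cite{Woe}, and the idea of serving a heavy path in each batch of requests, as in~\cite{AV}.

The closest work on fleet sizes concerns eternal domination, in which guards on a graph answer an unending sequence of attacks~\cite{KM}. In the distance version of Cox, Meger and Messinger~\cite{CMM}, the guards complete their moves before the next attack. Two guards then suffice on a rooted tree whose depth is at most their range. This corresponds to the case $T=W=1$ of Theorem~\ref{thm:min}. The logarithmic reserve appears when a request can interrupt the response to the previous one. We are not aware of earlier results on \OP{} with several vehicles.

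\section{Preliminaries}

\subsection{Geodesic metric spaces}

A territory is a geodesic metric space $(X,d)$: any two points are joined by a path whose length is their distance. We call $X$ \emph{centred} if it lies within distance $1$ of an origin $O$. The \emph{depth} of a point is then its distance to $O$.

We use two centred spaces of diameter $2$. A \emph{star} consists of at least two unit segments, its legs, glued at $O$. The \emph{fan} consists of countably many flat circular sectors of radius $1$ and angle $1/2$, glued at their apex $O$. A leg or a sector is \emph{unoccupied} if it contains no vehicle, except possibly at $O$.

A \emph{tree} is a geodesic space in which any two points are joined by a unique arc. An acyclic road network is an example.

\subsection{Definitions and notations}

An instance is a finite sequence of requests $f_i=(y_i,t_i,w_i)$, with location $y_i\in X$, release time $t_i\ge0$ and weight $w_i>0$, such that $t_{i+1}-t_i\ge T$. There are $k$ vehicles, of speed at most $1$. The request $f_i$ is served if a vehicle visits $y_i$ during $[t_i,t_i+W]$. An online algorithm knows $X$, $W$ and $T$, and learns $f_i$ at time $t_i$. Algorithms are deterministic, except in Remark~\ref{rem:split}.

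In Sections~\ref{sec:min} to~\ref{sec:ratio}, the space is centred, the vehicles start at $O$, $W\ge1$ and $0\le T\le1$. We write
\[
s=W-1,\qquad h=s+\max\{s,T/2\},\qquad \kappa=1+\Big\lceil\log_2\frac Wh\Big\rceil,
\]
with $\kappa=\infty$ if $h=0$. Thus $\kappa$ is the least $k\ge1$ such that $2^{k-1}h\ge W$. If $W\ge2$, then $h\ge W$ and $\kappa=1$. If $W\le2$ and $h>0$, then
\begin{equation}\label{eq:kappa}
\kappa\le 3+\log_2(1/h).
\end{equation}
The assumption $W\ge1$ loses nothing in the worst case. Indeed, if $W<1$, a request released at time $1$ on the arc of an unoccupied sector of the fan can only be served offline.

In Section~\ref{sec:tree}, the parameters $W>0$ and $T\ge0$ are arbitrary, and both the online and the offline algorithm choose their starting positions.

\subsection{Performance, competitive ratio and viability}

As in~\cite{DEJ}, the \emph{performance} of an algorithm is the infimum, over all instances, of the weight it serves divided by the total weight. For the \emph{competitive ratio}, the divisor is the largest weight that $k$ vehicles can serve offline. Both quantities lie in $[0,1]$, and the first is at most the second. Unless stated otherwise, there is no bound on the number of requests.

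\begin{definition}
An algorithm is \emph{viable} if, for every $n$, its competitive ratio on instances with at most $n$ requests is positive. We denote by $\nu(X,W,T)$ the least number of vehicles of a viable algorithm.
\end{definition}

A \emph{state} of an algorithm consists of an instance $I$ and a time $t$ which is at least $T$ after every release time of $I$. In a state, the positions of the vehicles are determined and the adversary may release a request.

\begin{lemma}\label{lem:force}
In any state $(I,t)$ of a viable algorithm, and for any $y\in X$, there is a weight $w$ such that the algorithm serves $(y,t,w)$ if no other request follows. In particular, in any state, every point is within distance $W$ of a vehicle.
\end{lemma}

\begin{proof}
Let $S$ be the total weight of $I$. The new request can be served offline, so missing it gives a ratio of at most $S/w$. The number of requests does not depend on $w$, so this cannot happen for arbitrarily large $w$.
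\end{proof}

When the adversary releases such a request, we say that it \emph{forces} $y$.

For positive results, we define the \emph{lifetime} of $f_i$ as $u_i=\min\{t_{i+1}-t_i,W\}$, with $u_i=W$ for the last request. A \emph{chasing strategy} is an online algorithm that serves every request of lifetime $W$.

\begin{lemma}\label{lem:chase}
A chasing strategy with $k$ vehicles yields an algorithm with $k$ vehicles whose performance on $n$ requests is at least $1/n$. If $T>0$, it also yields one with performance at least $T/(4(W+T))$.
\end{lemma}

\begin{proof}
In both cases we pass only some of the requests to the strategy. For the first claim, pass those that are heavier than all earlier ones. The last of them has maximum weight and is served.

For the second claim, pass a request if it is the first one, if it comes at least $W$ after the last request passed, or if it is at least twice as heavy as that request. The requests passed form runs in which the weights at least double, and the last request of each run is served. Charge each request not passed to the last request $f$ passed before it. Counting $f$ itself, at most $W/T+1$ requests are charged to $f$, each at most twice as heavy as $f$. Hence a run ending with weight $w$ accounts for a total weight of at most $4w(W/T+1)$.
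\end{proof}

\subsection{Summary of results}

The first three results concern the worst centred space, with $W\ge1$ and $T\le1$. The algorithms work on every centred space, and the negative results all hold on the fan.

\begin{itemize}
\item Viability requires exactly $\kappa$ vehicles (Theorem~\ref{thm:min}). For $T=0$, a fleet of $k$ vehicles suffices if and only if $W\ge2^k/(2^k-1)$. For $W=1$, it suffices if and only if $T\ge2^{2-k}$.

\item For $T>0$, a performance $\lambda\in(0,1]$ requires
\[
\frac{2\lambda}T+\log_2^+\frac{\min\{1,T/\lambda\}}h+O(1)
\]
vehicles, where $\log_2^+x=\max\{0,\log_2x\}$ (Theorem~\ref{thm:staff}). The first term is the workload and the second is the reserve. Splittable teams need only the workload, up to an additive constant (Remark~\ref{rem:split}).

\item For $k>\kappa$, the optimal competitive ratio is determined up to an absolute constant factor (Theorem~\ref{thm:ratio} and Table~\ref{tab}).

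\item On every tree, for all $W$ and $T$ and with free starting positions, $\nu$ is within an absolute constant factor of the size of a smallest \emph{depot system} (Theorem~\ref{thm:tree}). This is a static object, defined without reference to the game.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Vehicles & Performance & Competitive ratio\\
\hline
$k<\kappa$ & $0$ & $0$\\
\hline
$k=\kappa$ & $\Theta(T)$ & at least $T/12$\\
\hline
$k>\kappa$ & $\Theta(\min\{1,(k-\kappa)T\})$ & $\Theta(\min\{1,(k-\kappa)\max\{T,s^2/k\}\})$\\
\hline
\end{tabular}
\caption{Optimal guarantees in the worst centred space, for $W=1+s\ge1$ and $0<T\le1$. All implied constants are absolute.}\label{tab}
\end{table}

\section{\OP{} with a Minimum Fleet}\label{sec:min}

In this section, we prove that $\kappa$ is the exact threshold for viability. Our algorithm postpones each departure for as long as possible, so that requests of short lifetime cause no movement. Algorithm $Al1$ treats each request $f_i$ as follows.
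\begin{enumerate}[label=(\alph*)]
\item If $u_i>s$, a vehicle leaves $O$ for $y_i$ at time $t_i+s$.
\item It turns back when it reaches $y_i$ or at time $t_i+u_i$, whichever comes first.
\end{enumerate}
These rules can be applied online, and they serve $f_i$ when $u_i=W$. The vehicle is back at $O$ by time $t_i+2u_i-s$. The next lemma bounds the number of vehicles that are away when a departure is due.

\begin{lemma}\label{lem:away}
Let $q\ge1$, and let $t_1\le\dots\le t_{q+1}=t$ be times with gaps at least $T$. Suppose that, for $1\le i\le q$,
\[
u_i\le\min\{U,t_{i+1}-t_i\}\qquad\text{and}\qquad t_i+2u_i-s>t+s.
\]
Then $2^{q-1}h<U$.
\end{lemma}

\begin{proof}
Put $z_i=t-t_i+2s$. The hypotheses give $z_i<2u_i\le2(z_i-z_{i+1})$, so $z_i>2z_{i+1}$. As $z_{q+1}=2s$, we have $z_q\ge\max\{4s,T+2s\}=2h$. Therefore $2^qh\le z_1<2u_1\le2U$.
\end{proof}

We now turn to the adversary. Given the positions of the vehicles, call a point $y$ of depth $1$ \emph{exposed} if every vehicle is at distance at least $1$ from $y$, and every vehicle of depth greater than $s$ is at distance greater than $W$ from $y$. Call $X$ \emph{$k$-exposed} if every placement of $k$ vehicles leaves an exposed point. The fan and the stars with more than $k$ legs are $k$-exposed: take a point of depth $1$ in an unoccupied sector or leg.

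Let $R_0=s$, and $R_q=2^qh-s$ for $q\ge1$. The definition of $h$ gives, for all $q\ge1$,
\begin{equation}\label{eq:R}
R_q\ge2R_{q-1}+s\qquad\text{and}\qquad R_q-R_{q-1}\ge T.
\end{equation}

\begin{lemma}\label{lem:reserve}
Consider a viable algorithm with $k$ vehicles on a $k$-exposed space. If $R_q<1$, then in every state at least $q+1$ vehicles have depth at most $R_q$.
\end{lemma}

\begin{proof}
For $q=0$, apply Lemma~\ref{lem:force} to an exposed point. Let $q\ge1$, assume the result for $q-1$, and suppose that in a state at time $t$ at most $q$ vehicles have depth at most $R_q$. Choose $\e>0$ such that $R_q+\e\le1$ and all the other vehicles have depth greater than $R_q+\e$. Put $u=R_q-R_{q-1}+\e$, so that $T\le u\le1$.

The adversary forces an exposed point $y$. The vehicle $v$ that serves it has depth at most $s\le R_q$ at time $t$, and reaches $y$ during $[t+1,t+W]$. At time $t+u$ it is thus within $W-u$ of $y$. Its depth is then at least $u-s$, which exceeds $R_{q-1}$ by~\eqref{eq:R}.

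The vehicles that had depth greater than $R_q+\e$ at time $t$ also have depth greater than $R_{q-1}$ at time $t+u$. So, in the state at time $t+u$, at most $q-1$ vehicles have depth at most $R_{q-1}$. This contradicts the induction hypothesis.
\end{proof}

\begin{theorem}\label{thm:min}
Let $W\ge1$ and $0\le T\le1$.
\begin{enumerate}
\item If $k\ge\kappa$, then on every centred space $k$ vehicles can guarantee a performance of $1/n$ on $n$ requests. If $T>0$, they can guarantee $T/12$ on any number of requests.
\item If $k<\kappa$, then no algorithm with $k$ vehicles is viable on a $k$-exposed space, such as the star with $k+1$ legs.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Suppose that $Al1$ has no vehicle at $O$ when a departure is due at time $t+s$. The $k$ vehicles are away for $k$ earlier requests. Lemma~\ref{lem:away}, applied to these requests with $U=W$, gives $2^{k-1}h<W$, that is, $k<\kappa$. Hence $Al1$ is a chasing strategy when $k\ge\kappa$, and Lemma~\ref{lem:chase} applies. For $W\le2$, its second bound is at least $T/12$. For $W>2$, use the algorithm for windows of length $2$, which needs one vehicle.

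2. We have $2^{k-1}h<W$, and so $R_{k-1}<1$. (For $k=1$, use $2s\le h<1+s$.) Suppose that the algorithm is viable. The adversary forces an exposed point and waits until it is served. This takes a time of at least $1\ge T$, so we reach a state in which one vehicle has depth $1$. By Lemma~\ref{lem:reserve}, all $k$ vehicles have depth at most $R_{k-1}$ in that state, a contradiction.
\end{proof}

\begin{remark}
On the star with $b$ legs, $\nu=\min\{b,\kappa\}$, since one vehicle per leg gives a chasing strategy. The reserve also occurs in convex territories. For $W=1$, a Euclidean unit ball of dimension at least $k$ is $k$-exposed, because some unit vector has a non-positive inner product with all $k$ positions.
\end{remark}

The adversary need not carry out the strategy of Lemma~\ref{lem:reserve}. Its availability keeps vehicles near $O$ throughout every instance.

\begin{corollary}\label{cor:reserve}
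Consider a viable algorithm with $k$ vehicles on a $k$-exposed space, and let $0<\rho\le1$. At every time of every instance, at least $\log_2(\rho/h)-2$ vehicles have depth at most $\rho$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:min}, $h>0$. We may assume $\rho\ge4h$. Let $q=\lfloor\log_2(\rho/h)\rfloor-1\ge1$, so that $R_q\le\rho/2$. Given a time $t$, delete the requests released after $t$. This does not change the positions at time $t$. By Lemma~\ref{lem:reserve}, at least $q+1$ vehicles have depth at most $\rho/2$ at time $t+T$. Since $T\le2h\le\rho/2$, they had depth at most $\rho$ at time $t$.
\end{proof}

\section{\OP{} with a Prescribed Performance}\label{sec:staff}

In this section, we size the fleet for a given target. Let $K(\lambda)$ be the least number of vehicles that can guarantee a performance of $\lambda$ on every centred space.

\begin{theorem}\label{thm:staff}
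Let $W\ge1$, $0<T\le1$ and $0<\lambda\le1$, and put $\rho_0=\min\{1,T/\lambda\}$. Then
\[
-4\ \le\ K(\lambda)-\Big(\frac{2\lambda}T+\log_2^+\frac{\rho_0}h\Big)\ \le\ 28.
\]
\end{theorem}

\begin{proof}
We give a strategy for the adversary, then an algorithm, and finally count its vehicles.

\medskip\noindent\emph{1. The adversary.}
Consider an algorithm with $k$ vehicles and performance at least $\lambda$ on the fan. It is viable. Release $n$ requests of weight $1$ at times $1,1+T,1+2T,\dots$, at depth $1$ and in distinct sectors.

Fix $0<\rho\le1$. A vehicle that serves a request spends a time of at least $2(1-\rho)$ at depth greater than $\rho$ in its sector, all within $[0,nT+W+2]$. By Corollary~\ref{cor:reserve}, at most $k-\max\{0,\log_2(\rho/h)-2\}$ vehicles are that deep at any time. At least $\lambda n$ requests are served, so letting $n\to\infty$ gives
\begin{equation}\label{eq:load}
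k\ \ge\ \frac{2(1-\rho)\lambda}T+\max\Big\{0,\log_2\frac\rho h-2\Big\}.
\end{equation}
The choice $\rho=\rho_0$ proves the lower bound.

\medskip\noindent\emph{2. The algorithm.}
Let $m=\lfloor1/\lambda\rfloor$ and $\e=1-\lambda m$, so that $0\le\e<1/2$. Cut time into half-open \emph{slots} of length $mT$. Each slot contains at most $m$ requests. A request is a \emph{leader} if it is heavier than all earlier requests of its slot. The last leader of a slot is its \emph{winner}. The \emph{value} of a slot is the weight of its winner, or $0$ if the slot is empty. The values sum to at least $S/m$, where $S$ is the total weight. Algorithm $Al2$ is as follows.
\begin{enumerate}[label=(\alph*)]
\item For a leader released at time $t$, a vehicle leaves $O$ at time $t+s$, unless the leader has been cancelled by then. It turns back on arrival or on cancellation.
\item A leader is cancelled when a new leader appears in the same slot.
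\item If $\e>0$, the slots are arranged in consecutive groups of $L=\lceil2/\e\rceil$, numbered from $1$. Let $a_g$ be the mean value in group $g$. Put $D_0=0$, and
\[
D_g=\begin{cases}\lfloor\e Lg\rfloor&\text{if }a_g\ge a_{g+1},\\ \lceil\e Lg\rceil&\text{otherwise.}\end{cases}
\]
At the end of group $g+1$, the $d_g=D_g-D_{g-1}$ slots of least value in group $g$ are \emph{dropped}, and their winners are cancelled.
\end{enumerate}
In (c), we have $2\le\e L<5/2$ and $|d_g-\e L|<2$. Hence $0<d_g\le4<L$, and the rule is well defined. Only finitely many $a_g$ are non-zero. Summing by parts, the value dropped is at most
\[
\sum_gd_ga_g=\e L\sum_ga_g+\sum_g(D_g-\e Lg)(a_g-a_{g+1})\le\e L\sum_ga_g,
\]
which is a fraction $\e$ of the total value. The winners of the other slots are served. Their weight is at least $(1-\e)S/m=\lambda S$.

\medskip\noindent\emph{3. The number of vehicles.}
Suppose that a departure is due at time $t+s$. We count the vehicles that are away for earlier leaders, according to the eventual fate of these leaders.

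\emph{Winners of slots that are not dropped.} A trip lasts at most $2$, so these winners were released in $(t-2,t]$. This interval meets $N\le2/(mT)+2$ consecutive slots. If $\e>0$, the complete groups among them contain at least $\e(N-2L)-2\ge\e N-7$ dropped slots. So in all cases there are at most $(1-\e)N+7\le2\lambda/T+9$ such vehicles.

\emph{Winners of dropped slots.} A vehicle sent for group $g$ turns back by the end of group $g+1$, and is home by the end of group $g+3$. At most four groups contribute, which gives at most $16$ vehicles.

\emph{Leaders cancelled by rule (b).} Suppose that there are $q\ge1$ of them. For each, let $u_i$ be the smaller of $W$ and the time until the next leader. Lemma~\ref{lem:away} applies with $U=\min\{mT,W\}$, so $2^{q-1}h<U$. This is impossible if $W\ge2$. Otherwise $U\le2\rho_0$, and so $q\le2+\log_2^+(\rho_0/h)$.

Adding these three counts and the departing vehicle gives the upper bound.
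\end{proof}

\begin{corollary}\label{cor:perf}
For $W\ge1$, $0<T\le1$ and $k\ge\kappa$, the optimal performance in the worst centred space is $\Theta(\min\{1,(k-\kappa+1)T\})$.
\end{corollary}

\begin{proof}
Put $p=k-\kappa+1$. Since $\log_2^+(\rho_0/h)\le\kappa-1$, Theorem~\ref{thm:staff} gives a performance of $\min\{1,pT/4\}$ when $p\ge56$. For smaller $p$, Theorem~\ref{thm:min} gives $T/12$. Conversely, \eqref{eq:load} with $\rho=1/2$ gives $\lambda\le(p+5)T$. Here we use~\eqref{eq:kappa} if $W\le2$, and $\kappa=1$ otherwise.
\end{proof}

\begin{remark}\label{rem:split}
Randomised algorithms need no reserve against an oblivious adversary. Draw $\theta$ uniformly in $[0,1)$, and send a vehicle on an immediate round trip to $y_i$ when $\lfloor\lambda i+\theta\rfloor>\lfloor\lambda(i-1)+\theta\rfloor$. Each request is served with probability $\lambda$, and at most $2\lambda/T+2$ vehicles are in use at once. The same holds for teams that can be split arbitrarily and earn proportional credit, since each part can follow its own $\theta$. The counting in part~1, with $\rho\to0$, shows that $2\lambda/T$ vehicles are needed even offline.
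\end{remark}

\section{\OP{} with Spare Vehicles}\label{sec:ratio}

In this section, we determine the competitive ratio above the threshold. Let $\gamma_k(W,T)$ be the infimum, over all centred spaces, of the optimal competitive ratio with $k$ vehicles.

\begin{theorem}\label{thm:ratio}
For $W\ge1$, $0\le T\le1$ and $k>\kappa$, we have, with absolute implied constants,
\[
\gamma_k(W,T)=\Theta\Big(\min\Big\{1,\ (k-\kappa)\max\Big\{T,\frac{s^2}k\Big\}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Put $j=k-\kappa\ge1$. As $\kappa$ is finite, $s$ and $T$ are not both zero.

\medskip\noindent\emph{1. The algorithm.}
If $T\ge s^2/k$, Corollary~\ref{cor:perf} is enough. Assume $T<s^2/k$. Together with $T\le1$, this implies $T\le2s$, and so $h=2s$. Let $\theta=s/6$ and $R=1+\theta$. Algorithm $Al3$ creates its own delay by grouping requests.
\begin{enumerate}[label=(\alph*)]
\item Cut time into half-open periods of length $\theta$. At the end of a period, choose $k$ paths of length at most $\theta$ that together contain the largest possible weight of its requests. Assign each request so covered to one of these paths.
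\item Extend each path to a route of length at most $R$ starting at $O$. Represent this route by a new leg, of length $R$, of an auxiliary star.
\item During the next period, at intervals of $\theta/k$, release an auxiliary request at the tip of each of these legs. Its weight is the weight assigned to the path, and its window has length $W-2\theta$. Requests of weight zero are omitted.
\item Run the algorithm of Corollary~\ref{cor:perf} on the auxiliary star, with distances and times divided by $R$. Each real vehicle follows its counterpart along the corresponding route, waiting at the end if the route is shorter than the leg.
\end{enumerate}
The algorithm in (d) enters a leg only after its request is released, so $Al3$ is online. If it serves an auxiliary request from the period $[t,t+\theta)$, the corresponding path is traversed within $[t+\theta,t+W]$. All the requests assigned to that path are then served.

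After rescaling, the auxiliary parameters are
\[
W'=\frac{W-2\theta}R,\qquad s'=\frac s{2R},\qquad T'=\frac\theta{kR},\qquad h'=\frac sR.
\]
Thus $W'/h'\le W/s=2W/h$, and $\kappa'\le\kappa+1\le k$. Since $jT'\le1$, Corollary~\ref{cor:perf} shows that $Al3$ serves a fraction $\Omega(jT')$ of the auxiliary weight.

An offline vehicle serves the requests of one period within a time interval of length $W+\theta$. Its path in that interval can be cut into $M=\lceil W/\theta+1\rceil\le8+6/s$ pieces of length at most $\theta$. Keeping the best piece for each vehicle shows that the auxiliary weight is at least $1/M$ times the offline optimum. The competitive ratio is therefore
\[
\Omega\Big(\frac jk\cdot\frac{s^2}{(6+s)(6+8s)}\Big).
\]
This is $\Omega(js^2/k)$ for $s\le1$. For $s\ge1$ it is $\Omega(1)$, as then $j=k-1$.

\medskip\noindent\emph{2. The adversary.}
Let $u=\max\{s,T\}$. If $u>1/4$, then $\kappa\le5$, the claimed value is bounded below by a constant, and there is nothing to prove. Assume $u\le1/4$, and consider a viable algorithm on the fan. Put
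\[
P=\lfloor1/(2u)\rfloor,\qquad Q=\min\{kP,\lfloor u/T\rfloor\},
\]
with $Q=kP$ if $T=0$. Fix $2k$ sectors, and mark $P$ points on the arc of each, spaced by an arc length $u$. Distinct marked points are at distance at least $0.9u$.

The adversary plays $P$ consecutive periods of length $u$, starting at time $1$. At the start of each period, it chooses $k$ unoccupied sectors among the $2k$. During that period it releases $Q$ requests of weight $1$, at intervals of $u/Q\ge T$, at distinct marked points of these sectors. The number of requests is
\[
n=PQ\ge\min\Big\{\frac k{16u^2},\frac1{8T}\Big\}\ge\frac1{16\max\{T,s^2/k\}}.
\]
All windows contain $[3/2,2]$. By sweeping the $k$ best arcs during this interval, the offline vehicles serve at least $n/2$ requests.

Suppose that an online vehicle serves a request of the period starting at time $t$. The sector was unoccupied at time $t$, and the deadline is at most $t+1+2u$. So the vehicle had depth at most $2u$ at time $t$, and the service takes place in $[t+1,t+1+2u]$. In particular, it serves at most three requests of that period. At the start $t'$ of a later period, its depth is at least $t'-t-2u$. It can serve a request of that later period only if $t'-t\le4u$. Hence each vehicle serves at most $15$ requests in all.

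All services take place in $[2,3]$, so a vehicle that serves anything has depth at least $1/2$ at time $5/2$. By Corollary~\ref{cor:reserve} with $\rho=1/4$, and by~\eqref{eq:kappa}, there are at most $k-\kappa+7\le8j$ such vehicles. The competitive ratio is at most $240j/n$, as required.
\end{proof}

\section{Generalisation to Trees of Any Size}\label{sec:tree}

In this section, the territory need not be centred, and $W>0$ and $T\ge0$ are arbitrary. Several bases may now be needed, and nearby bases can share part of their reserves. The following definition describes this sharing. Put $r_\ell=2^{-\ell}W$.

\begin{definition}
A \emph{depot} is a pair $(c,\ell)$, where $c\in X$ and the \emph{level} $\ell$ is a positive integer. It \emph{protects} a point $y$ if
\[
d(c,y)\le W-r_\ell,\qquad\text{or}\qquad d(c,y)\le W\ \text{ and }\ r_\ell\le T.
\]
A \emph{parent} of $(c,\ell)$ is a depot $(c',\ell-1)$ with $d(c,c')\le6r_\ell$. A \emph{depot system} is a finite set of depots that protects every point of $X$ and contains a parent of each of its depots of level at least $2$. We denote the least size of a depot system by $\Delta(X,W,T)$, which is infinite if there is none.
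\end{definition}

A depot that reaches its points with little time to spare has a high level, and so it needs a long chain of ancestors. Different depots may share ancestors.

\begin{prop}\label{prop:depot}
On every geodesic space with $\Delta<\infty$, there is a chasing strategy with $17\Delta$ vehicles.
\end{prop}

\begin{proof}
Station $17$ vehicles at each depot of a smallest system. Consider a request at $y$, with release time $t$ and lifetime $u$. Choose a depot $c_\ell$, of level $\ell$, that protects $y$, and a chain of parents $c_{\ell-1},\dots,c_1$. Algorithm $Al4$ is as follows.
\begin{enumerate}[label=(\alph*)]
\item If $r_\ell\le T$, the depot $c_\ell$ sends a vehicle towards $y$ at time $t$. Otherwise it does so at time $t+r_\ell$, provided that $u>r_\ell$.
\item For each $i<\ell$ with $u>r_i$, the depot $c_i$ sends a vehicle at time $t+r_i$ to join $c_{i+1}$.
\item If any vehicle was sent, let $p$ be the least level of a depot that sent one. At time $t+u$, the vehicle of (a) sets out to join $c_p$.
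\end{enumerate}
If $u=W$, the request is served. It remains to check that no depot runs out of vehicles.

Each depot $c_i$ with $p\le i\le\ell$ sends one vehicle and receives one. If $i>p$, the replacement arrives by time $t+r_{i-1}+6r_i=t+8r_i$. The vehicle of (c) has to travel at most $u+\sum_{i=p}^{\ell-1}3r_i\le7u$. Moreover, $u\le2r_p$, by the choice of $p$ or, if $p=1$, because $u\le W$. So this vehicle reaches $c_p$ by time $t+8u\le t+16r_p$.

Thus a request released at time $t$ leaves a depot of level $i$ short of one vehicle only within $[t,t+16r_i]$. The requests for which this depot sends a vehicle are released at least $r_i$ apart. At most $17$ of them are relevant at any moment, including the one for which a departure is due.
\end{proof}

For the converse, we extract a depot system from an arbitrary viable algorithm. The first step splits a set of vehicles into groups with separate responsibilities. Its cost is proportional to the number of groups, whatever the number of vehicles.

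\begin{lemma}\label{lem:split}
Let $V$ be a non-empty finite set of vehicles placed in a tree, and let $\ell_0\ge1$. There are a partition $V_1,\dots,V_m$ of $V$, vehicle positions $z_1,\dots,z_m$, levels $\ell_i\ge\ell_0$, and a set $D$ of at most $22m$ depots of levels at least $\ell_0$, such that:
\begin{enumerate}[label=(\roman*)]
\item $(z_i,\ell_i)\in D$, and $V_i$ lies within $r_{\ell_i}$ of $z_i$;
\item each depot of $D$ of level greater than $\ell_0$ has a parent in $D$, and each one of level $\ell_0$ is within $3r_{\ell_0}$ of some $z_i$;
\item if $y$ is within $W$ of a vehicle of $V_i$ and is not protected by $D$, then every vehicle of $V\setminus V_i$ is farther than $W+r_{\ell_i}$ from $y$;
\item $m\ge2$ if the diameter of $V$ exceeds $r_{\ell_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use nested nets, a standard tool for finite metrics~\cite{HM}. Choose sets of vehicle positions $P_{\ell_0}\subseteq P_{\ell_0+1}\subseteq\cdots$, where $P_\ell$ is maximal subject to its pairwise distances exceeding $r_\ell$. If the diameter of $V$ exceeds $r_{\ell_0}$, choose $P_{\ell_0}$ with at least two points. Put $P_\ell=\emptyset$ for $\ell<\ell_0$.

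\emph{The groups.} Go through the levels $\ell\ge\ell_0$ in increasing order. A point of $P_\ell$ is \emph{active} at level $\ell$ if the vehicles there were not put in a group at an earlier level. Whenever an active point $z$ has no other point of $P_\ell$ within $16r_\ell$, the vehicles within $r_\ell$ of $z$ form a group, with centre $z$ and level $\ell$.

Every other vehicle is within $r_\ell$ of another point of $P_\ell$. It is therefore farther than $14r_\ell$ from every member of this group. This separation has two consequences: the groups are disjoint, and a vehicle not grouped before level $\ell$ is within $r_\ell$ of a point active at level $\ell$.

An active point stays active until it becomes a centre, and every vehicle is eventually grouped. So the points that are ever active are exactly the centres $z_1,\dots,z_m$. This gives (iv).

\emph{The depots.} Call a point of $P_\ell$ \emph{young} at level $\ell$ if it is not in $P_{\ell-5}$, and \emph{old} otherwise. An active point that does not become a centre at level $\ell$ has a neighbour in $P_\ell$ within $16r_\ell$. By separation, this neighbour is active. Old points are more than $32r_\ell$ apart, so the neighbour of an old point is young, and distinct old points have distinct neighbours. Each point is young at no more than five levels. Hence there are at most $m+2\cdot5m=11m$ pairs $(a,\ell)$ with $a$ active at level $\ell$.

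Fix a root of the tree. For each such pair, put $(a,\ell)$ and $(a^+,\ell)$ in $D$, where $a^+$ is obtained by moving $a$ a distance $3r_\ell$ towards the root, stopping if the root is reached. If $\ell>\ell_0$, some point active at level $\ell-1$ is within $2r_\ell$ of $a$, and it provides a parent for both depots. This proves (i) and (ii).

\emph{Proof of (iii).} Suppose that $y$ is within $W$ of a vehicle of $V_i$ and within $W+r_{\ell_i}$ of a vehicle of another group $V_{i'}$. We show that $D$ protects $y$. Let $\ell=\min\{\ell_i,\ell_{i'}\}$ and $r=r_\ell$. The two vehicles are within $r$ of points $a$ and $b$ active at level $\ell$. One of these points can be taken to be the centre of a group of level $\ell$, and that group contains only one of the two vehicles. So $a\ne b$ and $d(a,b)>16r$. Both points are within $W+2r$ of $y$.

Let $a'$ and $b'$ be the points nearest to $a$ and $b$ on the path from $y$ to the root. If $d(a,a')\ge3r$, then $d(a^+,y)=d(a,y)-3r\le W-r$, and $y$ is protected. The same holds for $b$. Otherwise $d(a',b')>10r$. By symmetry, assume that $b'$ is the nearer to $y$. Then
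\[
d(b,y)<3r+d(a',y)-10r\le W-5r,
\]
and $(b,\ell)$ protects $y$.
\end{proof}

The second step uses the adversary. It forces a tight group of vehicles either to spread out or to move as a whole. In the latter case, the points for which the group is responsible can all be protected from one place.

\begin{lemma}\label{lem:extract}
Consider a state of a viable algorithm on a tree, a depot $(z,\ell)$, a set $V$ of $n\ge1$ vehicles within $r_\ell$ of $z$, and a set $Y\subseteq X$. Assume that every vehicle outside $V$ is farther than $W+r_\ell$ from every point of $Y$. Then $Y$ is protected by a set of at most $54n-50$ depots, each of which has a parent in the set or has $(z,\ell)$ as a parent.
\end{lemma}

\begin{proof}
We use induction on $n$. Put $r=r_\ell$ and $\eta=r/16=r_{\ell+4}$. In the present state, and in any state reached within a time $r/2$, the vehicles of $V$ are within $3r/2$ of $z$, and the others are farther than $W+r/2$ from every point of $Y$. By Lemma~\ref{lem:force}, every point of $Y$ is then within $W$ of a vehicle of $V$. Note also that any point within $3r$ of $z$ can carry a chain of depots of levels $\ell+1,\ell+2,\dots$, the first having $(z,\ell)$ as a parent.

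If $r/2\le T$, it suffices to place a depot of level $\ell+1$ at each of the $n$ vehicles. Assume from now on that $r/2>T$.

Suppose first that $V$ has diameter at most $\eta$, and let $x$ be the position of one of its vehicles. If $Y$ lies within $W-\eta$ of $x$, a chain of four depots at $x$ suffices. Otherwise, the adversary forces a point $y\in Y$ with $d(x,y)>W-\eta$, and we pass to the state reached $r/2$ later. The vehicle that serves $y$ belongs to $V$. Its position $x'$ in the new state is within $W-r/2$ of $y$. (If it has already served $y$, use $r/2\le W-r/2$.) Hence $d(x,x')>7\eta$.

If $V$ still has diameter at most $\eta$, then every $p\in Y$ is within $W+\eta$ of both $x$ and $x'$. Since $X$ is a tree, the midpoint $c$ of $x$ and $x'$ is within $3r/2$ of $z$ and satisfies
\[
d(c,p)=\max\{d(x,p),d(x',p)\}-\tfrac12d(x,x')\le W-\eta.
\]
A chain of four depots at $c$ then suffices. In particular, the case $n=1$ is settled.

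In the remaining case, we have a state, reached within a time $r/2$, in which $V$ has diameter greater than $\eta$. Apply Lemma~\ref{lem:split} with $\ell_0=\ell+4$, so that $m\ge2$. Add depots of levels $\ell+1$, $\ell+2$ and $\ell+3$ at each $z_i$. By (ii), this gives at most $25m$ depots, all with parents.

Let $Y_i$ be the set of points of $Y$ that are within $W$ of a vehicle of $V_i$ and are not protected by $D$. These sets cover the unprotected part of $Y$. By (i), (iii) and $r_{\ell_i}\le r/2$, the induction hypothesis applies to $(z_i,\ell_i)$, $V_i$ and $Y_i$. We apply it to each $i$ separately, always starting from this same state. The total number of depots is at most
\[
25m+\sum_{i=1}^m(54|V_i|-50)=54n-25m\le54n-50.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tree}
For every tree $X$, every $W>0$ and every $T\ge0$, with freely chosen starting positions,
\[
\tfrac1{54}\,\Delta(X,W,T)\ \le\ \nu(X,W,T)\ \le\ 17\,\Delta(X,W,T).
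\]
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:depot} and Lemma~\ref{lem:chase}.

For the lower bound, take a viable algorithm with $k$ vehicles, in its initial state. Apply Lemma~\ref{lem:split} to the whole fleet with $\ell_0=1$. Depots of level $1$ need no parent. Let $Y_i$ be the set of points that are within $W$ of a vehicle of $V_i$ and are not protected by $D$. By Lemma~\ref{lem:force}, these sets cover all unprotected points. By (i) and (iii), Lemma~\ref{lem:extract} applies to each of them. We obtain a depot system of size at most $22m+54k-50m\le54k$.
\end{proof}

\section{Conclusion}

With several vehicles and windows shorter than the diameter, the delay can decide whether any guarantee is possible at all. For $W\ge1$ and $T\le1$, the worst centred territory needs exactly $\kappa$ vehicles, and beyond that number the guarantees are governed by the surplus $k-\kappa$. On a given tree, the minimum fleet is determined up to a constant factor by a static hierarchy of depots.

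Three questions are left open. Theorem~\ref{thm:ratio} does not cover the critical size $k=\kappa$, which includes the single vehicle with $W=2$ of~\cite{DEJ}. Outside trees, we have only proved that depot systems give an upper bound on $\nu$, and planar road networks would be the natural next case. Finally, for splittable teams we have treated the performance but not the competitive ratio.

\end{document}
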